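# Bounding the Expressivity of Two-Level Lattice Neural Networks: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Two-Level Lattice (TLL) Neural Network (NN) of size $(N,M)$ computes the maximum of $M$ minima, whose arguments come from a shared pool of $N$ affine functions on $\mathbb R^n$. We ask how many linear regions such a network can have. For fixed $n$, we prove an upper bound of $O(N^n\sqrt M\log^{n+1}N)$, and we show that it is optimal up to a factor $N^{o(1)}$ throughout the range $N\le M\le N^2$. Larger $M$ does not raise the exponent further. In particular, the maximum for size $(N,N)$ is $N^{n+1/2+o(1)}$, where the best previous upper bound was $O(N^{n+1})$. The same law governs the number of convex pieces needed by a verifier that works on affine regions, and the number of minima needed to implement the negative of the network. We also determine the exponent for sparsely connected TLL NNs.

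## I. Introduction

A piecewise-affine NN controller can be verified by dividing its input space into polyhedra on which it is affine, and then solving Linear Programs (LPs) on each one. The number of such pieces therefore measures both what a network can express and what this kind of verification costs.

Ferlez and Shoukry [1] used this strategy to verify TLL NNs in polynomial time, with a partition into $O(N^{2n})$ pieces. They stressed that their result concerns the size of a network rather than its expressivity. They also noted that a TLL NN can be economical, because it can reuse one affine function on many separate regions. This raises a question that appears not to have been studied: *how much reuse can a TLL NN of a given size achieve?* A bound in terms of $N$ alone cannot answer it, since the reuse is arranged by the $M$ minima, and these account for nearly all of the neurons.

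In this paper, we show that the number of regions grows like the *square root* of $M$. Theorem 1 gives the upper bound and Theorem 2 gives the construction; both are stated in Section III. Together they determine the exponent for all $M\ge N$ in every dimension, and for all $M$ when $n=1$. For example, the experiments in [1] have $n=2$ and $M=N$. The partition used there has up to order $N^4$ pieces, and the best bound now known is $O(N^3)$. The true worst case is $N^{5/2+o(1)}$.

Our results also quantify an asymmetry of the architecture. An upper bound on a TLL NN $f$ can be checked with one LP per minimum (cf. [6]), and a lower bound could be checked in the same way from a TLL NN for $-f$. We show that negating a network of size $(N,N)$ takes $N^{n+1/2+o(1)}$ minima in the worst case, even if new affine functions are allowed.

**Related work:** The TLL architecture [2] implements the lattice representation of [3]. Region counts for ReLU and maxout networks can be found in [7], [8]. The closest result to ours is due to Zanotti [4]: a continuous piecewise-affine function with $N$ affine components has $O(N^{n+1})$ convex pieces, and can have $N^{n+1-o(1)}$ regions. That result does not involve $M$. Its lower bound lifts the long monotone paths of Balogh et al. [5] to higher dimensions with sawtooth functions. We use the same lifting, and our Proposition 7 is a version of the result of [5] that keeps track of the size of the TLL NN.

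The upper envelope of $s$ simplices in $\mathbb R^{n+1}$ has $O(s^n\alpha(s))$ faces, where $\alpha$ is the inverse Ackermann function [9], [10]. This bound gains nothing from coplanarity, whereas a TLL NN has up to $NM$ facets on only $N$ hyperplanes. Polytopes that share their hyperplanes are studied in [11], [12], which bound the complexity of the polytopes themselves rather than that of their union.

Our upper bound adapts three known techniques. The planar count in Proposition 3 is a classical argument about small and large changes of slope (cf. [13]). Proposition 2 is a form of Chazelle's notch cutting [14]. Propositions 5 and 6 follow the analysis of a single cell by Aronov and Sharir [15] and Tagansky [16]. The main new step is to treat all facets on one hyperplane as a single non-convex object, and to control random samples of these objects (Proposition 4).

## II. Preliminaries

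### A. Notation

We write $[N]=\{1,\dots,N\}$ and $d=n+1$, and $\log$ has base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$. The closure of $A$ is $\overline A$. The interior and boundary of a subset of a hyperplane are taken relative to that hyperplane.

### B. TLL Neural Networks

**Definition 1 (TLL NN).** A scalar **TLL NN of size** $(N,M)$ computes
$$f(x)=\max_{j\in[M]}\ \min_{i\in s_j}\ \ell_i(x),\qquad x\in\mathbb R^n.$$
The affine maps $\ell_1,\dots,\ell_N$ are its **local linear functions**, and the nonempty sets $s_j\subseteq[N]$ are its **selector sets**. We write $\mathcal T_n(N,M,S)$ for the class of functions that have such a representation with at most $N$ local linear functions, at most $M$ selector sets, and $\sum_j|s_j|\le S$.

We assume throughout that $N\ge2$ and $N\le S\le NM$. The choice $S=NM$ leaves the selector sets unrestricted. The ReLU implementation in [1], [2] has $\Theta(NM)$ neurons.

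**Definition 2 (Measures of Expressivity).** For a TLL NN $f$:

- $\rho(f)$ is the number of **linear regions**, that is, connected components of the set of points near which $f$ is affine;
- $\gamma(f)$ is the least number of full-dimensional convex polyhedra with disjoint interiors that cover $\mathbb R^n$, such that $f$ is affine on each;
- $\mu(f)$ is the least number of selector sets in a TLL NN for $-f$, with any number of local linear functions.

**Proposition 1.** *We have $\rho(f)\le\gamma(f)$ and $\mu(f)\le\gamma(f)$.*

*Proof.* Take a partition into $\gamma(f)$ polyhedra. The interior of each lies in one linear region, and every linear region meets one of these interiors. This proves the first inequality.

Let $C=\{x:\chi_1(x)\le0,\dots,\chi_k(x)\le0\}$ be one of the polyhedra, with $f=\ell$ on $C$. By Hoffman's bound [17], the distance to $C$ is at most a constant multiple of $\max\{0,\chi_1,\dots,\chi_k\}$. Since $f-\ell$ is Lipschitz, the function $\ell+\Lambda\max\{0,\chi_1,\dots,\chi_k\}$ is at least $f$ for large $\Lambda$. It equals $f$ on $C$. Thus $f$ is a minimum of $\gamma(f)$ maxima of affine functions. ∎

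### C. Hyperplane Arrangements

An arrangement of hyperplanes in $\mathbb R^e$ is **simple** if any $k\le e$ of them meet in a flat of dimension $e-k$, and no $e+1$ of them share a point. Faces are relatively open. Those of dimension $e$, $e-1$, $e-2$ and $0$ are called **cells**, **facets**, **hinges** and **vertices**.

We use the following standard facts about a simple arrangement of $r\ge1$ hyperplanes in fixed dimension [18]. It has $O(r^e)$ faces, of which $O(r^{e-1})$ are unbounded. Each point lies in the closure of at most $3^e$ faces. If $r\ge e$, the closure of each face contains a vertex. Each hinge is incident to four facets, which form two **opposite pairs**, one in each of its hyperplanes.

## III. Main Results

### A. TLL Expressivity Problem

**Problem 1.** For fixed $n$, determine the largest values of $\rho$, $\gamma$ and $\mu$ on $\mathcal T_n(N,M,S)$.

The answer is expressed in terms of
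$$\kappa=\min\{\sqrt M,\ S/N,\ N\}\ge1 .$$
For unrestricted selector sets, $\kappa=\min\{\sqrt M,N\}$.

### B. Main Theorems

**Theorem 1.** *Every $f\in\mathcal T_n(N,M,S)$ satisfies*
$$\gamma(f)=O\big(N^n\,\kappa\,\log^{n+1}N\big).$$

**Theorem 2.** *There is an $f\in\mathcal T_n(N,M,S)$ for which both $\rho(f)$ and $\mu(f)$ are*
$$\Omega\big(N\,\min\{N,M\}^{n-1}\,\kappa\;2^{-11\sqrt{\log\kappa}}\big).$$

Combining these with Proposition 1 gives the following.

**Corollary 1.** *If $M\ge N$ or $n=1$, then each of the three maxima in Problem 1 equals $N^{n+o(1)}\kappa$ as $N\to\infty$, uniformly in $M$ and $S$.*

The main cases are as follows.

| Networks | Maximum of $\rho$, $\gamma$ and $\mu$ |
|---|---|
| Size $(N,N)$ | $N^{n+1/2+o(1)}$ |
| Size $(N,M)$ with $N\le M\le N^2$ | $N^{n+o(1)}\sqrt M$ |
| Size $(N,M)$ with $M\ge N^2$ | $N^{n+1+o(1)}$ |
| Any $M$, with $N\le S\le N^2$ | $N^{n-1+o(1)}S$ |

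The third row recovers the exponent of [4]. The second shows that reaching this exponent takes $N^{2-o(1)}$ selector sets, whatever the input dimension. The first allows a comparison of the two architectures in [1]. A TLL NN with $M=N$ and $\mathfrak n$ neurons has $\mathfrak n^{n/2+1/4+o(1)}$ regions in the worst case, while a shallow NN with $\mathfrak n$ neurons has $\Theta(\mathfrak n^n)$.

These results have three limitations. First, the theorems do not match when $n\ge2$ and $M$ is polynomially smaller than $N$; we leave the exponent in that range open. Second, they concern a single output. Applying the one-input case of Theorem 2 to each coordinate gives an $n$-output network with $(N^{1-o(1)}\kappa)^n$ regions, so this restriction is needed. Third, Theorem 1 bounds the size of a partition, and not the time needed to find it.

### C. Proof Sketch of Main Theorems

The graph of $f$ lies in an arrangement of $N$ hyperplanes in $\mathbb R^{n+1}$, which has about $N^{n+1}$ vertices. The proof of Theorem 1 shows that few of them matter.

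*Step 1:* Only $O(N^n\kappa)$ vertices lie on a crease of one of the $M$ minima. This is a planar count, and it is the source of the square root.

*Step 2:* We bound the vertices where $n+1$ different minima meet on the graph. For this, we sample the local linear functions at random and derive a differential inequality in the sampling rate.

*Step 3:* We charge each bounded linear region to a vertex of one of these two kinds. We then cut the regions into convex pieces, at a cost controlled by Step 1.

For Theorem 2, we start from a one-input network with about $\kappa$ local linear functions and nearly $\kappa^2$ regions. We place $N/\kappa$ copies of it along a concave parabola, where they can all share the same $\kappa^2$ minima. Each further input then multiplies the number of regions by about $\min\{N,M\}$.

## IV. Cutting an Arrangement into Convex Pieces

This section proves one proposition, which is used in both Step 2 and Step 3.

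**Definition 3 (Walls and Rooms).** Let $W$ be a set of facets of a simple arrangement in $\mathbb R^e$, called **walls**. Join two cells if they share a facet that is not a wall. A **room** is the union of the closed cells in a connected component of this graph. A hinge is **loose** if it is incident to a wall, but not to an opposite pair of walls.

**Proposition 2.** *Let $T$ be a set of facets such that $W\cup T$ contains an opposite pair at every loose hinge of $W$. Then there is a set of walls $W'\supseteq W\cup T$ such that:*

*(a) any $k$ rooms of $W$ are divided into at most $k+|T|$ rooms of $W'$;*

*(b) every room of $W'$ is convex, and the two cells at any wall of $W'$ lie in different rooms.*

*Proof.* The case $e=1$ is immediate, so let $e\ge2$. Process the facets $\tau\in T$ one at a time. If $\tau$ is not yet a wall, let $\Pi$ be the set of facets reachable from $\tau$ by repeatedly passing to the opposite facet across a hinge that currently has no wall. Make every facet of $\Pi$, including $\tau$, a wall.

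The set $\Pi$ lies in one hyperplane. The cells adjacent to $\Pi$ on either side remain connected to each other, through the transversal facets at the hinges that were crossed. Hence each step adds at most one room, which proves (a).

A hinge that receives its first wall in some step receives an opposite pair. A hinge that had a wall at the start has an opposite pair in $W\cup T$. Thus the final set $W'$ has no loose hinge.

To prove (b), take a sequence of cells in which consecutive cells share a facet that is not a wall. Choose generic points $a_0,\dots,a_t$ in these cells. Each segment $a_sa_{s+1}$ crosses only the shared facet. We show by induction that $a_0a_s$ meets no closed wall.

Suppose this holds for some $s\ge1$, and let $\Gamma$ be the intersection of the closed walls with the triangle $a_0a_sa_{s+1}$. By genericity, the triangle meets no face of dimension below $e-2$, and it meets hinges only transversally at interior points. So $\Gamma$ is a finite union of segments that avoids two sides of the triangle and does not run along the third. If $\Gamma$ is nonempty, its convex hull therefore has an extreme point interior to the triangle. But no hinge is loose, so every point of $\Gamma$ interior to the triangle is the midpoint of a segment in $\Gamma$. Hence $\Gamma$ is empty, and the induction continues.

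Thus two generic points of a room are joined by a segment that meets no wall. Since rooms are closed, both parts of (b) follow. ∎

## V. Upper Bound for TLL NNs

We prove four propositions and then deduce Theorem 1. Let $H_i\subset\mathbb R^d$ be the graph of $\ell_i$. For $R\subseteq[N]$, let $\mathcal A(R)$ be the arrangement of $\{H_i:i\in R\}$, and put $\mathcal A=\mathcal A([N])$.

We may assume that $N>d$, since $\gamma(f)\le N!$. We also assume that $\mathcal A$ is simple; this is removed at the end of the section. Define
$$A_j=\{(x,y):y\le\ell_i(x)\text{ for all }i\in s_j\},\qquad D_i=\bigcup_{j:\,i\in s_j}(A_j\cap H_i).$$
Each $D_i$ is a union of closed faces of $\mathcal A$, and it lies on or below the graph of $f$.

**Definition 4 (Marked Points and Inner Vertices).** A point is **marked** if it lies in $A_j\cap H_i\cap H_{i'}$ for some $j$ and some distinct $i,i'\in s_j$. For a vertex $v$ of $\mathcal A$, let $I(v)$ be the set of indices of its $d$ hyperplanes. The vertex is **inner** if it is interior to $D_i$ for every $i\in I(v)$.

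The marked points form a closed set, which contains the boundary of every $D_i$.

### A. Marked Vertices

**Proposition 3.** *At most $2N^n\kappa$ vertices of $\mathcal A$ are marked.*

*Proof.* Fix a set $J$ of $n-1$ indices, and consider the plane $L=\bigcap_{a\in J}H_a$. The other hyperplanes cut $L$ in pairwise non-parallel lines. Each marked vertex is a vertex of one of the polygons $A_j\cap L$ for some $J$. There are at most $N^{n-1}$ choices of $J$, so it suffices to show that these polygons have at most $2N\kappa$ distinct vertices.

The bounds $S$ and $N^2$ are clear. For the remaining bound, consider the outward normals of the half-planes of $L$ that lie below the hyperplanes. They divide the unit circle into at most $N$ arcs. The normal cone at a vertex of a polygon covers some number $g\ge1$ of consecutive arcs, and these arcs determine the vertex. Hence at most $N\sqrt M$ distinct vertices have $g\le\sqrt M$. The normal cones of a single polygon do not overlap, so each polygon has at most $N/\sqrt M$ vertices with $g>\sqrt M$. The total is at most $2N\sqrt M$. ∎

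### B. Inner Vertices

Fix a real number $r\in[1,N]$, and let $R$ contain each index independently with probability $p=r/N$. Then $\mathbb E|R|^k=O(r^k)$ for $k\le d$. Let $Y(R)$ be the number of marked vertices $v$ of $\mathcal A$ with $|I(v)\cap R|\ge n$. By Proposition 3,
$$\mathbb E\,Y(R)\le d\,p^n\cdot2N^n\kappa=O(r^n\kappa).\tag{1}$$

Let $T(R)$ be the set of facets $\sigma$ of $\mathcal A(R)$ such that $\overline\sigma$ meets $D_i$ without being contained in it, where $H_i$ is the hyperplane of $\sigma$.

**Proposition 4.** $\mathbb E|T(R)|=O(r^n\kappa)$.

*Proof.* The expected number of all facets is $O(r^{n+1})$, which suffices if $r\le\kappa$. So assume $\kappa<r$. Then $\kappa$ equals $\sqrt M$ or $S/N$, and in both cases $S/N\le\kappa^2$.

Unbounded facets contribute $O(r^n)$. For a bounded $\sigma\in T(R)$ lying in $H_i$, choose $j$ such that $i\in s_j$ and $A_j$ meets $\overline\sigma$. The convex set $A_j$ does not contain the polytope $\overline\sigma$, so it misses one of its vertices. There are two cases.

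*Case 1: $A_j$ meets a closed edge of $\overline\sigma$.* The graph of a polytope is connected, so some closed edge meets $A_j$ without being contained in it. This edge leaves $A_j$ by crossing a hyperplane $H_{i'}$ with $i'\in s_j$. The crossing point is a marked vertex of $\mathcal A$, and the $n$ hyperplanes containing the edge have indices in $R$. Thus $O(Y(R))$ facets fall under this case, and (1) applies.

*Case 2: $A_j$ meets no closed edge of $\overline\sigma$.* Let $\omega$ be a face of $\overline\sigma$ of least dimension that meets $A_j$. Its dimension is at least two. So its affine hull is $L=H_i\cap\bigcap_{a\in J}H_a$ for some $J\subseteq R\setminus\{i\}$ with $|J|\le n-2$. The convex set $A_j\cap L$ meets $\omega$ and avoids its relative boundary, so it lies inside $\omega$.

Consequently the triple $(i,j,J)$ determines $\omega$, and leaves $O(1)$ choices for $\sigma$. There are at most $S$ pairs $(i,j)$ with $i\in s_j$. The expected number of triples is therefore
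$$O(pS\,r^{n-2})=O(r^{n-1}\kappa^2)=O(r^n\kappa).\qquad∎$$

Let $Z_R$ be the connected component of $\mathbb R^d\setminus\bigcup_{i\in R}D_i$ that contains the points strictly above the graph of $f$. Deleting an index from $R$ can only enlarge $Z_R$. The hyperplanes at a vertex $v$ form $2^d$ open orthants. Near $v$, each orthant is either contained in $Z_R$ or disjoint from it.

**Definition 5 (Corners).** A **corner of order** $k\in\{0,\dots,d\}$ is a pair $(v,Q)$, where $v$ is an inner vertex and $Q$ chooses a side of $H_h$ for each of $d-k$ indices $h\in I(v)$. It is **exposed in** $R$ if $I(v)\subseteq R$ and all $2^k$ orthants that agree with $Q$ lie in $Z_R$ near $v$. Let $\Phi_k(R)$ be the number of corners of order $k$ exposed in $R$.

**Proposition 5.** $\Phi_d(R)\le1+|T(R)|$.

*Proof.* In $\mathcal A(R)$, declare a facet $\sigma\subset H_i$ to be a wall if $\overline\sigma\subseteq D_i$. A facet opposite to a wall is either a wall or in $T(R)$, so Proposition 2 applies with $T=T(R)$.

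The open connected set $Z_R$ avoids the walls, and it stays connected when faces of dimension at most $d-2$ are removed. Hence all cells that it meets lie in one room. Proposition 2 divides that room into at most $1+|T(R)|$ convex rooms.

Fix a linear functional $\lambda$ that is not constant on any edge of $\mathcal A$. Let $v$ be a vertex counted by $\Phi_d(R)$. On one closed orthant at $v$, the unique minimizer of $\lambda$ is $v$. The cell at $v$ in this orthant meets $Z_R$, so it belongs to one of the convex rooms above. Every facet at $v$ is now a wall, because $v\in D_i$ for all $i\in I(v)$. By Proposition 2(b), the room lies within the closed orthant. So $v$ is the unique minimizer of $\lambda$ on that room, and distinct vertices give distinct rooms. ∎

**Proposition 6.** *The graph of $f$ contains $O(N^n\kappa\log^{n+1}N)$ inner vertices.*

*Proof.* Fix $k<d$. Let $\Psi_k(R)$ count the triples $(v,Q,h)$ such that $h\in R$ and $(v,Q)$ is a corner of order $k$ that is exposed in $R\setminus\{h\}$ but not in $R$. We first show that
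$$\Phi_k(R)\le\Psi_k(R)+O\big(\Phi_{k+1}(R)+Y(R)+|R|^n\big).\tag{2}$$

Consider the $(d-k)\Phi_k(R)$ triples $(v,Q,h)$ in which $(v,Q)$ is an exposed corner of order $k$ and $Q$ chooses a side of $H_h$. Let $Q^*$ be $Q$ with that side reversed. If $(v,Q^*)$ is also exposed, then forgetting the side gives an exposed corner of order $k+1$. This accounts for at most $2(k+1)\Phi_{k+1}(R)$ triples.

For each remaining triple, put $I=I(v)\setminus\{h\}$. Walk from $v$ along the line $\bigcap_{i\in I}H_i$, into the side of $H_h$ chosen by $Q^*$. Stop at the first point $v'$ that lies on the boundary of some $D_i$ with $i\in I$, or lies in some $D_{h'}$ with $h'\in R\setminus I(v)$. If $v'$ exists, it is a vertex of $\mathcal A$ other than $v$.

A walk never passes an inner vertex whose indices all lie in $R$. So its line, its direction and its endpoint, which may be at infinity, determine $v$ and $h$. It follows that $O(|R|^n)$ triples give walks that never stop, and $O(Y(R))$ triples give walks that stop at a marked vertex.

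In all other cases, $v'$ lies on the boundary of no $D_i$. It is therefore an inner vertex, with $I(v')=I\cup\{h'\}\subseteq R\setminus\{h\}$. Let $Q'$ agree with $Q$ on $I$ and choose the side of $H_{h'}$ that contains $v$.

The open segment $vv'$ meets no $D_a$ with $a\in R\setminus I$. Hence each orthant of $(v',Q')$ is joined to the corresponding orthant of $(v,Q^*)$ by a path that runs beside the segment and avoids $\bigcup_{a\in R}D_a$. So $(v',Q')$ is not exposed in $R$. It is exposed in $R\setminus\{h\}$, because deleting $D_h$ connects each orthant of $(v,Q^*)$ to one of $(v,Q)$. Thus $(v',Q',h)$ is counted by $\Psi_k(R)$.

The triple $(v',Q',h)$ and the index $h'$ together determine $(v,Q,h)$, and there are $d-k$ choices for $h'$. Dividing by $d-k$ proves (2).

Now let $\varphi_k(r)=\mathbb E\,\Phi_k(R)$, which is a polynomial in $r$. Differentiating with respect to the inclusion probability gives
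$$r\varphi_k'(r)=\mathbb E\sum_{h\in R}\big[\Phi_k(R)-\Phi_k(R\setminus\{h\})\big]=d\,\varphi_k(r)-\mathbb E\,\Psi_k(R).$$
The second equality holds because an exposed corner is lost exactly when one of its $d$ indices is deleted, while $\Psi_k$ counts the corners that are gained. Using (1), (2) and $d-1=n$, we obtain
$$\Big(\frac{\varphi_k(r)}{r^n}\Big)'\le\frac{O(1)}{r}\Big(\frac{\varphi_{k+1}(r)}{r^n}+\kappa\Big).\tag{3}$$

Propositions 4 and 5 give $\varphi_d(r)=O(r^n\kappa)$. Also $\varphi_k(1)=O(1)$, since $\Phi_k(R)=O(|R|^d)$. Integrating (3) for $k=d-1,\dots,0$ in turn yields
$$\varphi_k(r)=O\big(r^n\kappa\,(1+\ln r)^{d-k}\big).$$

At an inner vertex on the graph of $f$, the orthant above all $d$ hyperplanes gives a corner of order $0$ that is exposed in $[N]$. The number of such vertices is thus at most $\varphi_0(N)$. ∎

### C. Convex Pieces

*Proof (Theorem 1).* We begin with a local description. Let $(x,f(x))$ be unmarked. Each minimum that takes the value $f(x)$ at $x$ then has a unique minimizing index. Let $I'$ be the set of these indices. Then
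$$f=\max_{a\in I'}\ell_a\ \text{ near }x,\quad\text{and }(x,f(x))\text{ is interior to }D_a\text{ for all }a\in I'.\tag{4}$$

For each $i$, consider the simple arrangement that the other hyperplanes induce on $H_i$. The sign of $f-\ell_i$ is constant on each of its cells. Call a cell *active* if $f=\ell_i$ there, and let the walls be the facets adjacent to at least one inactive cell. Each room is then entirely active or is a single inactive cell. As $i$ varies, the projections of the active rooms cover $\mathbb R^n$ and have disjoint interiors.

We count the active rooms first. There are $O(N^n)$ unbounded ones, since each contains an unbounded facet of $\mathcal A$. For a bounded one, choose an extreme point $v$ of its convex hull; this is a vertex of $\mathcal A$. If $v$ is unmarked, then (4) shows that $i\in I'$ and that the room coincides near $v$ with the cone $\{\ell_i\ge\ell_a\text{ for all }a\in I'\}$ in $H_i$. This cone contains a line through $v$ unless $|I'|=d$. So $v$ is either marked or inner. Each vertex lies in $O(1)$ rooms, and so Propositions 3 and 6 bound the number of active rooms by $O(N^n\kappa\log^{n+1}N)$.

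Next we make these rooms convex. At a loose hinge, exactly three of the four cells are active. By (4), the union of the closed active cells is convex near any unmarked point of the graph. So every point of a loose hinge is marked, and its closure contains a marked vertex. By Proposition 3, there are $O(N^n\kappa)$ loose hinges over all $i$.

Apply Proposition 2 in each $H_i$, with $T$ containing one facet opposite to a wall at each loose hinge. This adds $O(N^n\kappa)$ rooms and makes all rooms convex. The theorem follows when $\mathcal A$ is simple.

For general $f$, keep the selector sets and take $\ell_{t,i}\to\ell_i$ such that each perturbed arrangement is simple. Let $f_t$ be the resulting functions, and let $C_{t,1},\dots,C_{t,k}$ be a partition for $f_t$ that obeys the bound. For each pair $a\ne b$, choose separating affine functions $\chi_{t,ab}=-\chi_{t,ba}$, with $\chi_{t,ab}\le0$ on $C_{t,a}$. Normalize their coefficient vectors, including the constant term, to have unit length. After passing to a subsequence, we may assume that $k$ is constant, that $f_t=\ell_{t,i(a)}$ on $C_{t,a}$ for fixed indices $i(a)$, and that $\chi_{t,ab}\to\chi_{ab}\not\equiv0$.

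Put $C_a=\{x:\chi_{ab}(x)\le0\text{ for all }b\ne a\}$. These polyhedra have disjoint interiors. They cover $\mathbb R^n$, because each $x$ lies in $C_{t,a}$ for some fixed $a$ and infinitely many $t$. An interior point of $C_a$ satisfies all the inequalities strictly. For large $t$ it therefore lies in no $C_{t,b}$ with $b\ne a$, and so it lies in $C_{t,a}$. Hence $f=\ell_{i(a)}$ on the interior of $C_a$. Discarding the polyhedra with empty interior gives $\gamma(f)\le k$. ∎

## VI. Lower Bound for TLL NNs

We first construct a one-input network with many plateaus, and then replicate it.

**Proposition 7.** *For every integer $t\ge1$, there are a TLL NN $g:\mathbb R\to\mathbb R$, bounded above, and a finite set $X\subset(-\frac14,\frac14)$ such that:*

*(a) $g$ has at most $K_t=2^{t^2+3t+2}$ local linear functions, and at most $4^{t^2}$ selector sets, each of size at most $2t+1$;*

*(b) $|X|\ge2^{2t^2-3t}$, and $g$ is constant near each point of $X$;*

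*(c) if $g$ takes the same value at two distinct points of $X$, then it takes a larger value somewhere between them.*

*Proof.* Let $\theta=(\sqrt5-1)/2$. Describe the $(x,y)$-plane by coordinates $(u,y)$, where $x=u-\theta y$. All vectors below are written in these coordinates.

Put $B=2^{t(t+1)}$. For $k\in[t]$, let $b_k$ be the largest Fibonacci number not exceeding $B^{1/(k(k+1))}$, and let $a_k$ be the preceding one. Then $b_k\ge2$ and $b_k\ge\frac12B^{1/(k(k+1))}$. Moreover,
$$b_1\cdots b_k\le B^{k/(k+1)},\qquad b_k^{\,k}\le B^{1/(k+1)}.\tag{5}$$

By Cassini's identity, $e_k=(a_k,b_k)$ and $e_k'=(b_k,a_k+b_k)$ form a basis of $\mathbb Z^2$. Let $\alpha_k,\beta_k$ be the coordinate functionals of this basis. Each has integer coefficients whose absolute values sum to at most $3b_k$. Since $\theta^2+\theta=1$, the vector $\theta e_k+e_k'$ has $x=0$ and $y>0$. So $\alpha_k$ and $\beta_k$ increase in the vertical direction, and an upper bound on either one describes the region below an affine function of $x$.

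Let $V_k=\{0,\dots,b_k-1\}^2$. A nonzero combination of $e_k$ and $e_k'$ with nonnegative integer coefficients has $y\ge b_k$, so it is not a difference of two points of $V_k$. Hence, for distinct $w,w'\in V_k$,
$$\alpha_k(w'-w)\ge1\quad\text{or}\quad\beta_k(w'-w)\ge1.\tag{6}$$

Take $\varepsilon>0$ sufficiently small in terms of $t$. For a word $q=(q_1,\dots,q_t)\in V_1\times\dots\times V_t$, put $z_k(q)=\sum_{j\le k}\varepsilon^jq_j$. Let $x_q$ and $y_q$ be the $x$- and $y$-coordinates of $z_t(q)$. Define $g_q$ as the minimum of the $2t+1$ affine functions given by the following constraints on a point $z$:
$$y\le y_q,\qquad \alpha_k\big(z-z_k(q)\big)\le\tfrac12\varepsilon^k,\qquad \beta_k\big(z-z_k(q)\big)\le\tfrac12\varepsilon^k\qquad(k\in[t]).$$
Let $g=\max_qg_q$. The first constraint shows that $g$ is bounded above.

For (a), there are $(b_1\cdots b_t)^2\le4^{t^2}$ words and at most $B$ heights $y_q$. The functional $\alpha_k$ takes at most $3b_kb_j$ values on $V_j$. By (5), $\alpha_k(z_k(q))$ therefore takes at most $3^kB$ values, and so does $\beta_k(z_k(q))$. The number of local linear functions is at most
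$$B+2\sum_{k=1}^t3^kB\le3^{t+1}B\le K_t.$$

For (b), note that $z_t(q)$ satisfies the first constraint of $q$ with equality and all the others strictly. If $q'$ first differs from $q$ at position $k$, then by (6) the point $z_t(q')$ violates one of the two constraints of $q$ at that position. Thus each point $z_t(q)$ lies strictly above the graph of every other minimum, and $g=y_q$ near $x_q$.

Call $q$ *good* if the second coordinate of $q_k$ is at most $b_k-2$ for every $k$, and let $X=\{x_q:q\text{ is good}\}$. The points $z_t(q)$ are distinct and lie on the graph of $g$, so the $x_q$ are distinct. Also $|x_q|<\frac14$. Hence
$$|X|=\prod_kb_k(b_k-1)\ge2^{-t}\prod_kb_k^2\ge2^{2t^2-3t}.$$

For (c), let $q\ne q'$ be good words with $y_q=y_{q'}$. Since $\varepsilon$ is small, their second coordinates agree at every position. Let $k$ be the first position where the words differ, and suppose that $q_k$ has the smaller first coordinate. Replacing $q_k$ by $q_k+(1,1)$ gives a valid word $q''$, with
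$$y_{q''}=y_q+\varepsilon^k,\qquad x_{q''}=x_q+(1-\theta)\varepsilon^k.$$
For small $\varepsilon$ we have $x_{q'}\ge x_q+\frac12\varepsilon^k$. Since $0<1-\theta<\frac12$, the point $x_{q''}$ lies between $x_q$ and $x_{q'}$. ∎

*Proof (Theorem 2).* Let $t\ge1$ be the largest integer with $2K_t\le\kappa$. Put $K=K_t$, and take $g=\max_qg_q$ and $X$ from Proposition 7. If there is no such $t$, use instead $t=0$, $K=1$, $g\equiv0$ and $X=\{0\}$. Set
$$P=\Big\lfloor\frac N{2K}\Big\rfloor\ge\frac N{4K},\qquad U=\Big\lfloor\frac{\min\{N,M\}}{4n}\Big\rfloor.$$

*Construction.* For $c=0,\dots,P-1$, let $\tau_c(x)=c^2-2cx$ be the tangent to $-x^2$ at $c$. For small $\eta>0$, define
$$G(x)=\max_q\ \min_{0\le c<P}\ \big[\tau_c(x)+\eta\,g_q(x-c)\big].$$
This is a TLL NN with one selector set for each $q$. It is bounded above, since $G\le\eta g$. If $|x-c|\le\frac14$ and $c'\ne c$, then
$$\tau_{c'}(x)-\tau_c(x)=(x-c')^2-(x-c)^2\ge\tfrac12.\tag{7}$$
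Thus $G(x)=\tau_c(x)+\eta g(x-c)$ whenever $|x-c|\le\frac14$.

Choose $\Lambda$ larger than both $\sup G$ and $\max_{[-1,P]}|G|$. Let $f(x_1,\dots,x_n)$ be the maximum of $G(x_1)$ and the *spikes*
$$\Lambda\,(1-4|x_a-w|),\qquad 2\le a\le n,\quad w\in[U].$$
Each spike is a minimum of two affine functions.

*Size.* The network has at most $PK+2(n-1)U\le N$ local linear functions. It has at most $4^{t^2}+(n-1)U\le M$ selector sets. Indeed, $(n-1)U$ is an integer no larger than $M/4$, and $4^{t^2}\le K^2\le M/4$ when $t\ge1$. Finally, $(2t+1)4^{t^2}\le K^2\le K\kappa$, so the selector sets have total size at most
$$K\kappa P+2(n-1)U\le N\kappa/2+N/2\le S.$$
Hence $f\in\mathcal T_n(N,M,S)$.

*Witnesses.* Call $x$ a *witness* if $x_1=c+\xi$ with $0\le c<P$ and $\xi\in X$, and $x_a\in\{\frac12,\frac32,\dots,U+\frac12\}$ for all $a\ge2$. At a witness, every spike is at most $-\Lambda$. So $f$ agrees near it with the affine function
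$$\ell=\tau_c(x_1)+\eta g(\xi).$$
The number of witnesses is
$$P\,|X|\,(U+1)^{n-1}=\Omega\big(N\min\{N,M\}^{n-1}\,2^{t^2-6t}\big).$$
The choice of $t$ gives $t\le\sqrt{\log\kappa}$ and $\kappa<2K_{t+1}=2^{t^2+5t+7}$. Therefore $2^{t^2-6t}\ge\kappa\,2^{-11\sqrt{\log\kappa}-7}$. It remains to show that $\rho(f)$ and $\mu(f)$ are at least the number of witnesses.

Suppose that two distinct witnesses have the same affine function $\ell$. Then they have the same $c$ and the same value $g(\xi)$. So they are strictly separated by a hyperplane of one of two kinds:

- a hyperplane $x_a=w$, on which $f\ge\Lambda$;
- a hyperplane $x_1=\text{const}$ supplied by Proposition 7(c), on which $G(x_1)>\ell$.

In either case, $f>\ell$ at some point of the segment joining the two witnesses.

*Linear regions.* On the linear region of a witness, $f=\ell$ depends only on $x_1$. No spike agrees with such a function on an open set, so $f=G(x_1)<\Lambda$ throughout the region. The region therefore avoids both kinds of separating hyperplane. It also contains no witness with a different affine function. Hence it contains only one witness, which proves the bound on $\rho(f)$.

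*Negation.* Write $f$ as a minimum of $\mu(f)$ convex functions. Suppose that one of them, $F$, equals $f$ at two distinct witnesses $x$ and $x'$, whose affine functions are $\ell$ and $\ell'$. The convex function $F-\ell$ has a local minimum of $0$ at $x$, so $F\ge\ell$ everywhere. Likewise $F\ge\ell'$. Thus
$$\ell(x)\ge\ell'(x),\qquad\ell'(x')\ge\ell(x').$$
By (7), and since $\eta$ is small, the two witnesses must have the same $c$. Then $\ell-\ell'$ is constant, and the two inequalities force $\ell=\ell'$. Convexity now gives $F=\ell$ on the segment $xx'$. This is impossible, because $F\ge f>\ell$ at some point of that segment. So each of the $\mu(f)$ convex functions equals $f$ at no more than one witness, which proves the bound on $\mu(f)$. ∎
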